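# For bounded losses and almost every distribution, discrepancy replaces Rademacher complexity

Claude

*Autonomous unpublished manuscript*

How large does a penalty have to be if no margin condition is assumed? The standard bound for the estimation error is an average over random signs, and it is not of smaller order than $n^{-1/2}$. We show that for bounded losses and almost every distribution, the average can be replaced, up to logarithmic factors, by a *minimum* over signs. This minimum, taken at the worst design, is the combinatorial discrepancy of the losses. It can be as small as $1/n$. "Almost every" refers to prevalence among the densities that are bounded above and below with respect to an arbitrary reference measure.

The bound is sharp, up to logarithms, for every infinite-dimensional convex symmetric class of bounded losses that contains the constant one. Each such class contains a model on which, for a suitable reference measure, no estimator has a better rate. For nested models, a penalty based on the discrepancy gives an oracle inequality with leading constant one, again for almost every distribution.

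Our notation follows [1]. The observations $X_1,X_2,\dots$ are i.i.d. with law $P$, on a space $\mathcal X$ with measurable singletons, and $P_n$ is the empirical distribution. Each element $f$ of a model $F$ has a loss $\gamma_f$. Put

$$R(f)=P\gamma_f,\qquad R_n(f)=P_n\gamma_f,\qquad \mathcal E(f)=R(f)-\inf_FR .$$

For measurability reasons, models are countable. An empirical risk minimizer is any $\hat f_n\in F$ with $R_n(\hat f_n)\le\inf_FR_n+1/n$. Its estimation error is $V_n=\mathcal E(\hat f_n)$. The letter $C$ denotes constants that may change from line to line.

**Loss condition.** The losses belong to a convex symmetric set $\Gamma$ of measurable functions $\mathcal X\to[-1,1]$. This set contains the constant $1$, and has a countable subset that is sequentially dense for pointwise convergence.

We assume this throughout. It holds for every model with losses bounded by one, since $\Gamma$ can be the convex symmetric hull of the losses and the constant $1$.

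For a signed measure $\zeta$, write $\|\zeta\|=\sup_{\varphi\in\Gamma}\zeta\varphi$. The nonlocal bound of [1] gives $\mathbb EV_n\lesssim\mathbb E\|n^{-1}\sum_{i\le n}\sigma_i\delta_{X_i}\|$, with independent Rademacher signs $\sigma_i$. We use instead

$$D_n=\sup_{k\le n}\ \sup_{x_1,\dots,x_k}\ \min_{\sigma\in\{\pm1\}^k}\Big\|\sum_{i\le k}\sigma_i\delta_{x_i}\Big\|,\qquad \Delta_n=\frac{D_n}{n}.$$

The sequence $D_n$ is nondecreasing, $1\le D_n\le n$, and $D_{mn}\le mD_n$.

**Almost every distribution.** Fix a probability measure $\mu$. For $b=2,3,\dots$, let $\mathcal W_b=\{w\in L_\infty(\mu):1/b\le w\le b\}$. Each $w$ in the open cone $\mathcal W=\bigcup_b\mathcal W_b$ defines a distribution $P_w=w\mu/\mu(w)$. A Borel set $N\subset\mathcal W$ is *shy* if there is a random element $W$ of a compact subset of $L_\infty(\mu)$ such that

$$\mathbb P(w_0+W\in N)=0\quad\text{for every }w_0\in L_\infty(\mu).$$

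A statement holds *for almost every $P$* if it holds for all $P_w$ with $w$ outside a shy set. This is the notion of prevalence in [13]. Shy sets have empty interior and are stable under countable unions. In finite dimension they are the Lebesgue null sets.

The main results are the following.

- For every $\mu$, every model and almost every $P$, one has $V_n=O(\Delta_n\log^8n)$ (Theorem 5).
- For every infinite-dimensional $\Gamma$, there are a model and a $\mu$ such that each estimator, at almost every $P$, has error at least $\Delta_n/\log^5n$ infinitely often (Theorem 8).
- For nested models and almost every $P$, a penalty of order $\Delta_n\log^{11}n$ gives an exact oracle inequality for all large $n$ (Theorem 10).

Rates faster than $n^{-1/2}$ are usually derived from a margin condition (see for example [1], [3], [15], [21]). Alternatives are to allow abstention [5], or to keep the target away from points with several best approximations [18]. For classification with an infinite VC class, empirical risk minimization has rate $o(n^{-1/2})$ at each fixed $P$, and no better rate holds for all $P$ ([12]; see [11] for arbitrary estimators). Generic quadratic growth is known in finite-dimensional optimization [8]. Prevalent rates for classical estimators on Besov spaces were studied in [9], where they equal the minimax rates. A minimum over signs was used in [14] to bound the error of a carefully *selected* subsample. Here the sample is random and the estimator is unchanged.

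We first bound the estimation error by the gap in Jensen's inequality for a Lipschitz function. Identify $v\in L_\infty(\mu)$ with the measure $v\mu$. Let $Y_1,Y_2,\dots$ be i.i.d. with law $\mu$, and put

$$\xi_n=\frac1n\sum_{i\le n}\sigma_i\delta_{Y_i},\qquad h(\zeta)=\sup_{f\in F}(-\zeta\gamma_f),$$

$$U_n=\sup_{f,g\in F}\big\{2(P-P_n)(\gamma_f-\gamma_g)-\mathcal E(f)-\mathcal E(g)\big\}.$$

The function $h$ is convex, and 1-Lipschitz for $\|\cdot\|$. The variable $U_n\ge0$ is the supremum of an offset process, as in [16].

**Elementary lemma 1.** *We have $V_n\le U_n+2/n$. The sequence $\mathbb EU_n$ is nonincreasing, and $\mathbb P(\sup_{N\ge n}U_N>x)\le\mathbb EU_n/x$ for $x>0$. If $P=P_w$ with $w\in\mathcal W_b$, then*

$$\mathbb EU_n\le4b\,\big\{\mathbb Eh(w+4b^3\xi_{b^2n})-h(w)\big\}.\tag{1}$$

*Proof.* For each $g\in F$,

$$\mathcal E(\hat f_n)-\mathcal E(g)\le(P-P_n)(\gamma_{\hat f_n}-\gamma_g)+\tfrac1n\le\tfrac12\big\{U_n+\mathcal E(\hat f_n)+\mathcal E(g)\big\}+\tfrac1n .$$

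Letting $\mathcal E(g)\to0$ gives the first claim. As a supremum of affine functions of $P_n$, the sequence $U_n$ is a reverse submartingale. This gives the next two claims.

Write $Z=\mu(w)\in[1/b,b]$. Let $\omega(\kappa,N,Q)=\mathbb Eh(w+\kappa\sum_{i\le N}\sigma_i\delta_{x_i})-h(w)$, with the $x_i$ drawn independently from $Q$. By convexity, $\omega$ is nonnegative, and nondecreasing in $\kappa\ge0$ and in $N$. Symmetrization gives

$$\mathbb EU_n\le2\,\mathbb E\sup_f\Big\{\frac4n\sum_{i\le n}\sigma_i\gamma_f(X_i)-\mathcal E(f)\Big\}=\frac2Z\,\omega(4Z/n,n,P)\le2b\,\omega(4b/n,n,P).$$

Now draw $b^2n$ points from $\mu$, and keep each point $y$ with probability $w(y)/(Zb^2)$. The kept points are i.i.d. with law $P$. Their number is binomial with integer mean $n$, so it is at least $n$ with probability at least $1/2$. Averaging over the signs of the other points gives $\omega(\kappa,b^2n,\mu)\ge\omega(\kappa,n,P)/2$. ∎

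We now look for a small random function $W$ whose law hardly changes when $\xi_n$ is added to it. The right side of (1) is then small on average over $w=w_0+W$, whatever $w_0$ may be.

A random walk with steps $\xi_n$, stopped at a random time, has this invariance, but it is not a bounded function. We therefore round it on dyadic blocks of time. The block scheme is the binary counter of [4]. Random walks were used as perturbations in online prediction in [7].

Let $n\ge2$ and $\ell=\lceil\log_2n\rceil$. Let $\Xi_m$ be the sum of $m$ independent copies of $\xi_n$.

**Elementary lemma 2.** *Let $\mathcal V$ be a finite set of functions bounded by one, such that*

$$\mathbb E\min_{v\in\mathcal V}\|\Xi_m-v\|\le m\eta,\qquad 1\le m\le2n.\tag{2}$$

*Then there is a random sum $W$ of at most $\ell$ elements of $\mathcal V$, independent of $\xi_n$, such that*

$$\mathbb EH(W+\xi_n)-\mathbb EH(W)\le2(\ell+1)\eta+1/n$$

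*for every measurable $H$ that is 1-Lipschitz for $\|\cdot\|$.*

*Proof.* Let $T=2^\ell$, and take independent copies $\xi^{(1)},\dots,\xi^{(T)}$ of $\xi_n$. For each dyadic block $I\subset\{1,\dots,T\}$, let $v_I$ be the first element of $\mathcal V$ nearest to $\sum_{t\in I}\xi^{(t)}$. Put $e_I=\sum_{t\in I}\xi^{(t)}-v_I$.

Let $\mathcal D(t)$ be the partition of $\{1,\dots,t\}$ into dyadic blocks given by the binary expansion of $t$. Put $W_t=\sum_{I\in\mathcal D(t)}v_I$ and $W_0=0$. Then $W_{t-1}$ is independent of $\xi^{(t)}$, and

$$W_{t-1}+\xi^{(t)}-W_t=\sum_{I\in\mathcal D(t)}e_I-\sum_{I\in\mathcal D(t-1)}e_I .$$

A block enters $\mathcal D(t)$ at most once and leaves it at most once. There are $T/m$ blocks of length $m$, so (2) gives

$$\sum_{t\le T}\mathbb E\|W_{t-1}+\xi^{(t)}-W_t\|\le2\sum_I\mathbb E\|e_I\|\le2(\ell+1)T\eta .$$

By telescoping,

$$\sum_{t\le T}\mathbb E\big\{H(W_{t-1}+\xi^{(t)})-H(W_{t-1})\big\}\le\mathbb EH(W_T)-H(0)+2(\ell+1)T\eta .$$

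Since $W_T\in\mathcal V$, we have $H(W_T)-H(0)\le1$. Give $W$ the law of $W_{t-1}$ with $t$ uniform on $\{1,\dots,T\}$. ∎

To verify (2), we use a Rademacher process with an $\ell_1$ penalty. The next lemma is stated in a form that also serves for the lower bound.

For a finite set $S\subset\mathcal X$, let $\Gamma_S=\{\varphi\in\Gamma:\varphi=0\text{ on }S\}$. Let $K_n(S)$ be the supremum of $kt$ over all $k\le n$ and $t\ge0$ such that the restriction of $\Gamma_S$ to some $k$ points contains $[-t,t]^k$. Write $K_n=K_n(\emptyset)$. Any choice of signs on such points has norm at least $kt$, so

$$1\le K_n\le D_n .$$

Recall that a class *$t$-shatters* $x_1,\dots,x_k$ if there are levels $r_i$ and, for each sign vector $\sigma$, a member $\varphi_\sigma$ with $\sigma_i(\varphi_\sigma(x_i)-r_i)\ge t$ for all $i$. Let $\operatorname{fat}(t)$ be the largest such $k$. We use the following consequence of [2, Lemma 3.5]. For a $[-1,1]$-valued class and $0<u\le1$, the covering number $\mathcal N(u)$ in the maximum norm on any $N$ points satisfies

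$$\log\mathcal N(u)\le C\,(1+\operatorname{fat}(u/4))\log^2(2N/u).\tag{3}$$

**Lemma 3.** *Suppose $\Gamma_S\ne\{0\}$. Let $n\ge2$, $N\le2n^2$, $x_1,\dots,x_N\in\mathcal X$ and $a>0$. Let $\theta_i:[-1,1]\to[-1,1]$ be 1-Lipschitz. Then*

$$\mathbb E\sup_{\varphi\in\Gamma}\sum_{i\le N}\big\{\sigma_i\theta_i(\varphi(x_i))-a|\theta_i(\varphi(x_i))|\big\}\le C_SK_n(S)\Big(\frac{\log^3n}{a}+\frac Nn\Big).$$

*The constant $C_S$ depends only on $\Gamma$ and $S$, and is universal when $S=\emptyset$.*

*Proof.* Write $K=K_n(S)$, so that $K\ge K_1(S)>0$.

*Covering numbers.* Suppose $\Gamma_S$ $t$-shatters $k$ points. The functions $(\varphi_\sigma-\varphi_{-\sigma})/2$ lie in $\Gamma_S$. On these points, their convex hull has support function at least $t|\cdot|_1$, so it contains $[-t,t]^k$. Hence the class $\Gamma_S$ satisfies

$$\operatorname{fat}(t)\le K/t<n\qquad\text{for }t>K/n.\tag{4}$$

Choose $\varphi_1,\dots,\varphi_\nu\in\Gamma$ whose restrictions to $S$ form a basis of the span of $\Gamma|_S$. There is an $M\ge1$ such that each $\varphi\in\Gamma$ is the sum of an element of $M\Gamma_S$ and a combination of the $\varphi_j$ with coefficients bounded by $M$. For $S=\emptyset$, take $M=1$ and $\nu=0$.

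Put $u_*=8MK/n$. The lemma is trivial if $u_*\ge1$, so assume $u_*<1$. Cover $\Gamma_S$ at radius $u/(2M)$ using (3) and (4), and cover the finite-dimensional part at radius $u/2$. This shows that the set $A=\{(\theta_i(\varphi(x_i)))_{i\le N}:\varphi\in\Gamma\}$ satisfies

$$\log\mathcal N(u)\le L/u\quad(u_*<u\le1),\qquad L=C_SK\log^2n .$$

*Chaining.* Let $u_j=2^{-j}$, and let $J\le C_S\log n$ be the last index with $u_J>u_*$. For $z\in A$ and $1\le j\le J$, take a point of a minimal $u_j$-cover within distance $u_j$ of $z$, and soft threshold its coordinates at level $2u_j$. Call the result $z^j$, and put $z^0=0$.

Then $|z-z^j|_\infty\le3u_j$, and $z^j_i=0$ unless $|z_i|>u_j$. So the increment $y^j=z^j-z^{j-1}$ is bounded by $9u_j$, is supported on $\{i:|z_i|>u_j\}$, and takes at most $e^{2L/u_j}$ values as $z$ varies. With $\lambda_j=a/(81u_j)$, it follows that

$$\sum_j\frac{\lambda_j}2|y^j|_2^2\le\frac a2\sum_i\sum_ju_j1\{|z_i|>u_j\}\le a|z|_1 .$$

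Since $\mathbb E\exp(\lambda\langle\sigma,y\rangle-\lambda^2|y|_2^2/2)\le1$, we have

$$\mathbb E\max_{y^j}\Big\{\langle\sigma,y^j\rangle-\frac{\lambda_j}2|y^j|_2^2\Big\}\le\frac{2L}{u_j\lambda_j}=\frac{162L}a .$$

Finally, $\langle\sigma,z-z^J\rangle\le6Nu_*$. Summing over $j$ gives the bound $162LJ/a+6Nu_*$. ∎

**Lemma 4.** *For $n\ge2$ and $0<\epsilon\le1$, there is a finite set $\mathcal V$ of functions bounded by $\epsilon$ for which (2) holds with $\eta=C\epsilon^{-1}\Delta_n\log^3n$. Here $C$ is universal.*

*Proof.* Balls of $L_\infty(\mu)$ are weak\* compact and $\Gamma$ is convex. The minimax theorem therefore gives

$$\inf_{\|v\|_\infty\le\epsilon}\|\Xi_m-v\|=\sup_{\varphi\in\Gamma}\{\Xi_m\varphi-\epsilon\mu|\varphi|\}.$$

Put $N=mn$ and $a=\epsilon/(3m)$. Multiplied by $n$, the right side is at most

$$\sup_\varphi\sum_{i\le N}\big\{\sigma_i\varphi(Y_i)-a|\varphi(Y_i)|\big\}+a\sup_\varphi\sum_{i\le N}\big\{|\varphi(Y_i)|-3\mu|\varphi|\big\}.$$

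In the second supremum, introduce an independent copy of the sample, use $A-3A'=2(A-A')-(A+A')$, and symmetrize. Its expectation is then at most

$$4\,\mathbb E\sup_\varphi\sum_{i\le N}\big\{\sigma_i|\varphi(Y_i)|-\tfrac12|\varphi(Y_i)|\big\}.$$

Lemma 3 with $S=\emptyset$ applies to both terms, and yields

$$\mathbb E\inf_{\|v\|_\infty\le\epsilon}\|\Xi_m-v\|\le Cm\epsilon^{-1}\Delta_n\log^3n .$$

It remains to replace the ball by a finite set. Let $u=5\Delta_n$. If $u\ge1$, take $\mathcal V=\{0\}$.

Otherwise, suppose $\varphi_1,\dots,\varphi_M\in\Gamma$, $M\ge2$, are more than $4u$ apart in $L_1(\mu)$. Each pair then differs by more than $2u$ on a set of measure at least $u$. With positive probability, a sample of $N'=\lceil2u^{-1}\log M\rceil$ points hits all these sets. So (3) and (4) give $\log M\le Cn\log^2(2N'/u)$, which bounds $M$. Thus $\Gamma$ has a finite $4u$-net in $L_1(\mu)$.

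Choose a finite subset $\mathcal V$ of the ball that reproduces, within $u$, the integrals of each element of the ball against this net. Every element of the ball is then within $9u$ of $\mathcal V$ for $\|\cdot\|$. ∎

The upper bound has a finite-sample form and an asymptotic form. In both, the random perturbation is chosen without knowledge of the model or of the distribution being perturbed.

**Theorem 5.** *Assume the loss condition, and let $\mu$ be any probability measure.*

*(i) Let $n\ge2$, $b\ge2$ and $0<\tau\le1$. There is a random function $W$ with finitely many values and $\|W\|_\infty\le\tau$ that has the following property. For every model with losses in $\Gamma$, and every $w_0$ with $1/b+\tau\le w_0\le b-\tau$, sampling from $P_{w_0+W}$ gives*

$$\mathbb E_W\mathbb EV_n\le C_b\,\tau^{-1}\Delta_n\log^5n .$$

*The constant $C_b$ depends only on $b$.*

*(ii) For every model with losses in $\Gamma$ and almost every $P$,*

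$$V_n=O(\Delta_n\log^8n),$$

*both almost surely and in expectation. The same holds for $U_n$.*

*Proof.* Let $\kappa=4b^3$. Apply Lemma 4 and Elementary lemma 2 at sample size $b^2n$, with $\epsilon=\tau/(\kappa\lceil\log_2(b^2n)\rceil)$. Let $W$ be $\kappa$ times the resulting random function. Take $H(\zeta)=h(w_0+\kappa\zeta)/\kappa$ and use $\Delta_{b^2n}\le\Delta_n$. This gives, for every $w_0\in L_\infty(\mu)$,

$$\mathbb E\big\{h(w_0+W+\kappa\xi_{b^2n})-h(w_0+W)\big\}\le C_b\tau^{-1}\Delta_n\log^5n .$$

Conditionally on $W$, the expectation on the left is nonnegative. Write $\bar U_n(w)$ for $\mathbb EU_n$ under $P_w$. Then (1) gives

$$\mathbb E_W\big[1\{w_0+W\in\mathcal W_b\}\,\bar U_n(w_0+W)\big]\le C_b\tau^{-1}\Delta_n\log^5n.\tag{5}$$

This proves (i).

For (ii), take independent functions $W_{b,j}$ as in (5), with $n=2^j$ and $\tau=2^{-b}j^{-5/4}$. Their sum $W$ converges uniformly and takes values in a compact set. Apply (5) to one summand, conditionally on all the others. For every $w_0$ and $b$, we obtain

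$$\mathbb E_W\Big[1\{w_0+W\in\mathcal W_b\}\sum_{j\ge1}\frac{\bar U_{2^j}(w_0+W)}{j^8\Delta_{2^j}}\Big]\le C_b\sum_{j\ge1}j^{-7/4}<\infty .$$

Each $\bar U_n$ is continuous on $\mathcal W$. Hence the set where $\sum_j\bar U_{2^j}(w)/(j^8\Delta_{2^j})$ diverges is Borel and shy. Outside this set, Elementary lemma 1 and the Borel–Cantelli lemma give (ii), because $\Delta_{2^j}\le2\Delta_n$ for $2^j\le n<2^{j+1}$. ∎

In [1], the margin condition is among the conditions that cannot be verified. Within a model of small discrepancy, it holds at almost every $P$, with an explicit exponent. Let $d^2(f,g)=\operatorname{var}_P(\gamma_f-\gamma_g)$.

**Corollary 6.** *Suppose $\Delta_n=O(n^{-\alpha})$ with $1/2<\alpha\le1$, and let $\kappa>2\alpha/(2\alpha-1)$. For almost every $P$, there is a $c>0$ such that*

$$\mathcal E(f)+\mathcal E(g)\ge c\,d^\kappa(f,g)\qquad\text{for all }f,g\in F.$$

*Proof.* Let $d=d(f,g)\in(0,2]$. If $nd^2\ge1$, a comparison of second and fourth moments gives $\mathbb E|(P_n-P)(\gamma_f-\gamma_g)|\ge d/(5\sqrt n)$. Theorem 5 then gives

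$$\mathcal E(f)+\mathcal E(g)\ge\frac{2d}{5\sqrt n}-\mathbb EU_n\ge\frac1{\sqrt n}\Big(\frac{2d}5-C_Pn^{-1/(2\kappa-2)}\Big).$$

Take $n=\lceil(A/d)^{2\kappa-2}\rceil$ with $A=\max(2,5C_P)$. Since $\kappa>2$, this choice satisfies $nd^2\ge1$. ∎

We turn to the converse. Its first step is to show that a large discrepancy forces a large cube. A related comparison with volumes is known [6]. We give a direct proof because we need functions that vanish on a prescribed set.

**Lemma 7.** *If $\Gamma_S\ne\{0\}$, then $D_n\le C_SK_n(S)\log^4n$ for all $n\ge2$.*

*Proof.* Fix $x_1,\dots,x_k$ with $k\le n$, and identify $y\in\mathbb R^k$ with $\sum_iy_i\delta_{x_i}$. Given $y\in[-1,1]^k$, put $\lambda_i=1-|y_i|$.

Apply Lemma 3 with $\theta_i(s)=\lambda_is$ and $a=1/8$, and then the minimax theorem. We obtain signs $\sigma_i$ and numbers $|v_i|\le1/8$ such that the vector with coordinates $z_i=\frac89\lambda_i(\sigma_i-v_i)$ satisfies

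$$\|z\|\le C_SK_n(S)\log^3n,\qquad \tfrac79\lambda_i\le|z_i|\le\lambda_i .$$

Both $y+z$ and $y-z$ lie in $[-1,1]^k$. In coordinate $i$, one of them is within $2\lambda_i/9$ of $\{\pm1\}$, and the other is within $2\lambda_i$. So one of the two moves multiplies $\sum_i\sqrt{\lambda_i}$ by at most $(\sqrt{2/9}+\sqrt2)/2<0.95$.

Start at $y=0$. After $C\log n$ such moves we have $\sum_i\lambda_i\le1$. Rounding $y$ to a sign vector then costs at most $1\le C_SK_n(S)$. ∎

**Theorem 8.** *Let $\Gamma$ satisfy the loss condition and span an infinite-dimensional space. There are a probability measure $\mu$ and a model $F$ with losses in $\Gamma$ such that the following holds. For every sequence of estimators $\tilde f_n$ with values in $F$, and for almost every $P$, almost surely*

$$\mathcal E(\tilde f_n)\ge\frac{\Delta_n}{\log^5n}\qquad\text{for infinitely many }n.$$

*Proof.* *The model.* By the assumption on the dimension, $\Gamma_S\neq\{0\}$ for every finite $S$. Start with an arbitrary point $x_0$, and put $S_0=\{x_0\}$ and $n_0=2$.

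At stage $q\ge1$, put $a_q=4^{-q}n_{q-1}^{-2}$ and $S=S_0\cup\dots\cup S_{q-1}$. By Lemma 7 and $\Delta_n\ge1/n$, we can choose $n=n_q>n_{q-1}$ so large that

$$2^{-q-1}\Big\{\frac{16^{-q}a_qK_n(S)}{4qn}-\frac{2q}{n^2}\Big\}\ge\frac{\Delta_n}{\log^5n}.\tag{6}$$

Next choose a set $S_q$ of $k_q\le n_q$ points and a number $t_q\in(0,1]$, with $k_qt_q\ge K_{n_q}(S)/2$, such that each $s\in[-1,1]^{S_q}$ has a function $\varphi_{q,s}\in\Gamma_S$ equal to $t_qs$ on $S_q$. We take $\varphi_{q,0}=0$. The set $S_q$ is necessarily disjoint from $S$.

Let $\mu$ spread mass $a_q$ uniformly over $S_q$, and put the remaining mass, which is at least $2/3$, on $x_0$. Let $F$ consist of the sequences $f=(s_q)_{q\ge1}$ with $s_q\in([-1,1]\cap\mathbb Q)^{S_q}$ and only finitely many nonzero blocks. Define

$$\gamma_f=\sum_q2^{-q-1}\Big\{\varphi_{q,s_q}+\frac{qa_qt_q}{2k_q}|s_q|_2^2\Big\}.$$

Each expression in braces belongs to $2\Gamma$, so $\gamma_f\in\Gamma$.

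*Reduction to density estimation.* Let $p=dP/d\mu$ and $q\ge\|p\|_\infty$. The function $\varphi_{q,s}$ vanishes on the earlier sets, and the later sets have total probability at most $qn_q^{-2}$. Up to an error of at most $qn_q^{-2}$, the expectation of the $q$-th expression in braces is therefore

$$\frac{a_qt_q}{2qk_q}\sum_{x\in S_q}\big\{(qs_q(x)+p(x))^2-p(x)^2\big\}.$$

Optimizing over the block $s_q$ alone gives

$$\mathcal E(f)\ge2^{-q-1}\Big\{\frac{a_qt_q}{2qk_q}\sum_{x\in S_q}(qs_q(x)+p(x))^2-\frac{2q}{n_q^2}\Big\}.\tag{7}$$

Let $\tilde p_q$ be $-q$ times the $q$-th block of $\tilde f_{n_q}$. Define the event

$$A_q=\Big\{\sum_{x\in S_q}(\tilde p_q(x)-p(x))^2\le16^{-q}k_q^2/n_q\Big\}.$$

By (6) and (7), the asserted inequality holds at $n_q$ whenever $A_q$ fails. So it suffices to prove that $\liminf_q\mathbb P_w(A_q)=0$ for almost every $w$. The set of $w$ where this fails is Borel.

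*The perturbation.* Let $W_q$ have independent uniform values in $[0,2^{-q}]$ on $S_q$. Give it the value at $x_0$ that makes $\mu(W_q)=0$, and the value zero elsewhere. Take the $W_q$ independent. Their sum $W$ has values in a compact set.

Fix $w_0$ and $b$, and put $w=w_0+W$. The number $Z=\mu(w)$ is not random. Fix a large $q$, and write $k=k_q$ and $n=n_q$. Partition $[0,2^{-q}]^{k}$ into cubes of side $\rho=2^{-q}/\lceil\sqrt{n/k}\,\rceil$, so that

$$2^{-q-1}\sqrt{k/n}\le\rho\le2^{-q}\sqrt{k/n}.$$

Condition on all $W_{q'}$ with $q'\ne q$, and on the cube containing $W_q|_{S_q}$. Suppose that $w\in\mathcal W_b$ is possible under this conditioning. Then $1/b\le Z\le b$, all possible $w$ are at least $1/(2b)$, and any two of them differ by at most $\rho$. Bounding Kullback–Leibler divergence by chi-square divergence shows that the mutual information $I$ between $w$ and the sample satisfies

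$$I\le2b^2n\rho^2\le2b^24^{-q}k .$$

On $A_q$, the vector $w|_{S_q}$ lies in the Euclidean ball with centre $Z\tilde p_q$ and radius $2b2^{-q}\rho\sqrt k$. A ball of radius $x\sqrt k$ in $\mathbb R^k$ has volume at most $(5x)^k$. If the sample were independent of $w$, the event $A_q$ would thus have probability at most $\beta=(10b2^{-q})^k$. Fano's inequality bounds its actual conditional probability by

$$\frac{I+\log2}{\log(1/\beta)}\le\frac{2b^24^{-q}+\log2}{\log(2^q/(10b))}.$$

It follows that $\mathbb E_W[1\{w\in\mathcal W_b\}\,\mathbb P_w(A_q)]\to0$ for each $b$. Fatou's lemma completes the proof. ∎

As an example, let $\Gamma$ be the unit ball of the Hölder space of order $s$ on $[0,1]^d$. Disjoint bump functions give cubes $[-t,t]^k$ with $t\asymp k^{-s/d}$. Conversely, such a cube gives $2^k$ functions at mutual distance at least $2t$, so the classical entropy bound forces $k\le Ct^{-d/s}$. Hence $K_n\asymp n^{\max(1-s/d,\,0)}$. By Lemma 7 and Theorems 5 and 8, the rate at almost every $P$ for the hardest such model is

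$$n^{-\min(s/d,\,1)}$$

up to logarithms. The Rademacher bound stays at $n^{-1/2}$ for all $s>d/2$.

Any other discrepancy bound can be inserted in the same way. For instance, $\Delta_n=O(n^{-1/2-1/(2V)})$ for the hull of a class of sets of VC dimension $V\ge2$ [17].

Theorem 8 concerns the hardest model in $\Gamma$ and a particular $\mu$; a given model may have a faster rate. Moreover, a typical element of $L_\infty(\mu)$ is rough, so smooth densities may all belong to the exceptional set of Theorem 5. Roughness is not essential to the method, however, because Elementary lemma 2 allows any set $\mathcal V$. We illustrate this with the Sobolev spaces $H^s$ on the $d$-dimensional torus, with $\mu$ the Lebesgue measure.

**Theorem 9.** *Let $r,s>d/2$. Suppose the losses are bounded by one and form a bounded subset of $H^s$. Define shy sets with $H^r$ in place of $L_\infty(\mu)$. There is a $c=c(r,s,d)$ such that, for almost every positive $w\in H^r$, almost surely*

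$$V_n=O(n^{-\alpha}\log^cn),\qquad\alpha=\min\Big(\frac{r+s}{2r+d},1\Big)>\frac12 .$$

*Proof.* Take for $\Gamma$ the functions bounded by one in a sufficiently large ball of $H^s$. Scale the norm of $H^r$ so that it dominates the supremum norm.

Each Fourier coefficient of $\Xi_m$ has second absolute moment $m/n$. For $J\ge1$, let $v$ be the part of $\Xi_m$ with frequencies of length at most $J$. For $J<1$, let $v=0$. In both cases,

$$\mathbb E\|\Xi_m-v\|\le C\sqrt{m/n}\,J^{d/2-s}.$$

The function $v$ is a sum of $mn$ independent centred terms, each of $H^r$ norm at most $CJ^{r+d/2}/n$. In a Hilbert space, a sum of $N$ independent centred terms of norm at most $\rho$ has norm above $x$ with probability at most $2\exp(-x^2/(2N\rho^2))$ [20]. Thus $\|v\|_{H^r}\le CJ^{r+d/2}\sqrt{m\log n/n}$ outside an event of probability $n^{-2}$. Choose $J$ so that this bound equals $\epsilon\in(0,1]$. On the exceptional event, replace $v$ by zero and use $\|\Xi_m\|\le m$.

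Let $\mathcal V$ be a finite $1/n$-net, for the supremum norm, of the ball of radius $\epsilon$ in $H^r$. Since $(m/n)^{(r+s)/(2r+d)}\le Cmn^{-\alpha}$ for $m\le2n$, condition (2) holds with $\eta=Cn^{-\alpha}(\epsilon^{-1}\log n)^{c'}$, where $c'=c'(r,s,d)$. Use this in place of Lemma 4 in the proof of Theorem 5. The series $\sum W_{b,j}$ now converges in $H^r$, and only the power of the logarithm changes. ∎

We now return to the choice of the penalty. Let $F_1\subset F_2\subset\cdots$ be models with losses bounded by one. Let $\Gamma_m$ be the convex symmetric hull of the losses of $F_m$ and the constant $1$. Suppose that we know upper bounds

$$B_j(m)\ge D_{2^j}(\Gamma_m),$$

nondecreasing in $m$. For $2^j\le n<2^{j+1}$, define

$$\operatorname{pen}_n(m)=j^{11}\,2^{-j}B_j(m).$$

This penalty depends neither on the data nor on $\mu$. Let $m(f)$ be the index of the first model containing $f$. Let $\hat f_n$ minimize $R_n(f)+\operatorname{pen}_n(m(f))$ over $\bigcup_mF_m$, to within $1/n$.

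**Theorem 10.** *For every $\mu$ and almost every $P$, almost surely for all large $n$,*

$$R(\hat f_n)\le\inf_m\Big\{\inf_{f\in F_m}R(f)+2\operatorname{pen}_n(m)\Big\}.$$

*Proof.* Fix $j$ and write $\pi(f)=\operatorname{pen}_n(m(f))-\operatorname{pen}_n(1)$. Discard all $f$ with $\pi(f)>3$. Such an $f$ is never selected, and its value of $R+\pi$ exceeds that of every element of $F_1$.

For $0\le i<j$, let $G_{j,i}$ consist of the remaining $f$ with $B_j(m(f))\le2^i$. Let $G_{j,j}$ consist of all remaining $f$. Regard each nonempty $G_{j,i}$ as a model with losses $(\gamma_f+\pi(f))/4$.

These losses belong to the union of the corresponding sets $\Gamma_m$, and this union has $D_{2^j}\le2^i$. For $i=j$ the bound is trivial. For $i<j$ it holds because the $\Gamma_m$ are nested and a fixed set of points has only finitely many sign vectors.

Let $U_n^{j,i}$ be the variable $U_n$ for the model $G_{j,i}$. Take independent perturbations as in (5), one for each triple $(b,j,i)$, with sample size $2^j$ and $\tau=2^{-b}j^{-3}$. Their sum has values in a compact set, and the right side of (5) is at most $C_bj^82^{i-j}$. As in the proof of Theorem 5, for almost every $P$,

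$$\sum_j\sum_{i\le j}\frac{\mathbb EU^{j,i}_{2^j}}{j^{11}2^{i-j}}<\infty .$$

By Elementary lemma 1 and the Borel–Cantelli lemma, the following holds almost surely for all large $j$, all $i\le j$ and all $2^j\le n<2^{j+1}$. If $\hat f_n\in G_{j,i}$, then

$$(R+\pi)(\hat f_n)-\inf_{G_{j,i}}(R+\pi)\le4\,(U_n^{j,i}+2/n)\le\tfrac12j^{11}2^{i-j}.\tag{8}$$

Given $m$, put $\hat m=m(\hat f_n)$ and $M=\max(m,\hat m)$. Take $i=\min(j,\lceil\log_2B_j(M)\rceil)$. Then $G_{j,i}$ contains $\hat f_n$ and all retained elements of $F_m$, and $2^i\le2B_j(M)$. So (8) gives

$$R(\hat f_n)+\operatorname{pen}_n(\hat m)\le\inf_{F_m}R+\operatorname{pen}_n(m)+\operatorname{pen}_n(M).$$

Finally, $\operatorname{pen}_n(M)\le\operatorname{pen}_n(m)+\operatorname{pen}_n(\hat m)$. ∎

As a last example, consider classification on $\mathbb R^d$ with the 0–1 loss, for fixed $d\ge2$. Let $F_m$ be the axis-parallel decision trees with rational thresholds and at most $m$ leaves.

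By [19, Theorem 1], any $n$ points can be given signs whose sum over every lower orthant is $O_d(\log^{d-1/2}n)$ in absolute value. Repeated points are first paired off with opposite signs. The indicator of a leaf is a signed sum of at most $2^d$ orthant indicators. Choosing signs separately for the two labels therefore gives $D_n(\Gamma_m)\le C_d\,m\log^{d-1/2}n$, so we may take $B_j(m)=mj^d$ for large $j$.

The penalty is then linear in the number of leaves. For every $\mu$ and almost every $P$, almost surely for all large $n$,

$$R(\hat f_n)\le\inf_m\Big\{\inf_{F_m}R+C_d\,\frac{m\log^{d+11}n}{n}\Big\}.$$

Linear penalties for classification trees have been justified under a margin condition (see [10]). Here no such condition is imposed, and the leading constant is one. The sample size from which the inequality holds depends on $P$ and on the sample path. We have not optimized the powers of the logarithm.
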